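# Ramp-CFR: optimally lazy regret minimization on every game tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy-CFR (Zhou et al., 2018) showed that a regret minimizer for an extensive game can leave most information sets unchanged in most rounds. We ask how many updates of information sets are really needed. For deterministic learners we answer this on every tree, up to absolute constants. Average regret $\epsilon$ costs $\Theta(W/\epsilon^2)$ updates, where $W=\sum_I\ln A_I$ is the logarithm of the number of pure strategies. The depth and the shape of the tree do not matter, not even through a logarithm. On the full trees for which Lazy-CFR was analyzed, we determine the whole trade-off between regret and updates. For randomized learners facing an oblivious adversary, the answer is $\tilde\Theta(\ln V/\epsilon)$, where $V$ is the number of *reduced* pure strategies. On full trees this is a quadratic saving in both the size and the accuracy.

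## 1 Introduction

Large extensive games are usually solved by regret minimization. Counterfactual regret minimization (CFR; Zinkevich et al., 2007) runs one learner at each information set (infoset) and revises all of them in every round.

Zhou et al. (2018) observed that most revisions can wait. Their Lazy-CFR updates an infoset only after the other players have sent enough probability to it. On full alternating $A$-ary trees of depth $D$, it updates $O(\sqrt{|\mathcal I|})$ of the $|\mathcal I|$ infosets per round and has regret $O(D\sqrt{\xi T\ln A})$. Here $\xi$ is the largest number of infosets that one pure strategy can reach.

They show that this regret is nearly optimal, but give no lower bound on the updates. Their saving also depends on the shape of the tree. On unbalanced trees, $\xi$ and the number of updates per round can both be of order $|\mathcal I|$. So we ask:

> *How small can the regret be if only $K$ infoset updates are allowed in total?*

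Let $A_I$ be the number of actions at infoset $I$, and let $W=\sum_I\ln A_I$. We prove three results.

**Every tree.** For $K\le T$, the minimax regret of deterministic learners is
$$\Theta\big(T\min\{1,\sqrt{W/K}\}\big),$$
with constants independent of the tree. An isolated infoset needs $\Theta(\ln A_I/\epsilon^2)$ updates for average regret $\epsilon$. Thus the cost of a tree is the sum of the costs of its infosets, however they are nested.

**Full trees, every budget.** On the trees of Zhou et al., for $T\ge\xi$, the deterministic minimax regret is
$$\Theta\Big(\min\Big\{T,\ \sqrt{\xi T\ln A}+T\sqrt{|\mathcal I|\ln A/K}\Big\}\Big).$$
For fixed $A$ and large $T$, optimal regret therefore takes $\Theta(\sqrt{|\mathcal I|})$ updates per round. This is the update rate of Lazy-CFR.

**Randomized learners.** Against an oblivious adversary, the minimax regret on every tree is
$$\tilde\Theta\big(\min\{T,\ \sqrt{T\ln V}+T\ln V/K\}\big).$$
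Here $V$ counts reduced pure strategies, and the tilde hides powers of $\ln(|\mathcal I|A)$. On full binary trees, randomization lowers the number of updates from $\Theta(|\mathcal I|/\epsilon^2)$ to $\tilde\Theta(\sqrt{|\mathcal I|}/\epsilon)$.

The main work is the first upper bound. Consider a chain of $m$ stop-or-go decisions, which is a problem with $m+1$ experts. A deterministic strategy must change in $\Omega(\ln m/\epsilon^2)$ rounds (Lemma 6). Yet we can afford only $O(1/\epsilon^2)$ updates at the average infoset, and the errors of stale infosets add up along the chain. Our algorithm, Ramp-CFR, splits each action probability into dyadic layers. It tracks each layer with a precision that depends on the current strategy at its ancestors.

Sec. 2 fixes the model. Sec. 3 builds a continuous-time learner, and Sec. 4 makes it lazy. Sec. 5 proves the lower bounds, and Sec. 6 reviews earlier work.

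## 2 Notations and Preliminaries

### 2.1 Extensive games

We view the game from one player with perfect recall. Her decision problem is a finite rooted tree with three kinds of nodes:

- At an *infoset* $I\in\mathcal I\neq\emptyset$, she picks one of $A_I\ge2$ children.
- At an *observation node*, chance and the other players pick a child.
- At a *leaf*, play ends.

Let $A=\max_IA_I$. The tree is *full* if infosets and observation nodes alternate, each has $A$ children, and all leaves have the same depth.

A strategy $\sigma$ gives a distribution $\sigma(I)$ at each infoset. The adversary gives a distribution at each observation node and a payoff $u(z)\in[-1,1]$ at each leaf. Let $x(v)$ and $y(v)$ be the products of the player's and the adversary's probabilities on the path to $v$. The reward is $\langle x,g\rangle=\sum_zx(z)g(z)$, where $g(z)=y(z)u(z)$. We call such a vector $g$ *admissible*.

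This is the kind of adversary used in the lower bound of Zhou et al. It is also an ordinary opponent in a fixed game, in which every play ends with his choice between $+1$ and $-1$.

Changing $\sigma'$ into $\sigma$ one infoset at a time, from the root down, gives
$$|\langle x-x',g\rangle|\le\sum_Ix(I)\,y(I)\,\|\sigma(I)-\sigma'(I)\|_1.\tag{1}$$

The *width* $\lambda_v$ is $0$ at a leaf, $\sum_c\lambda_c$ at an observation node, and $\max\{1,\max_c\lambda_c\}$ at an infoset, where $c$ ranges over children. The width $\lambda$ of the root is the largest number of pairwise incomparable infosets reached by one pure strategy. A reduced strategy is determined by its actions at the deepest infosets it reaches, so
$$2^\lambda\le V\le(1+|\mathcal I|A)^\lambda.$$
On full trees, $\lambda\le\xi\le2\lambda$. We write $\ell=\ln^5(2+W)+\ln A$. All implied constants are absolute.

### 2.2 Regret minimization with an update budget

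In round $t=1,\dots,T$, the learner plays $\sigma_t$ and then sees an admissible $g_t$. The regret is $\max_x\sum_t\langle x-x_t,g_t\rangle$.

**Definition 1.** An *update* is a pair $(t,I)$ with $\sigma_{t+1}(I)\ne\sigma_t(I)$. For $K\ge1$, let $R(T,K)$ be the least worst-case regret of a deterministic learner that always makes at most $K$ updates. Let $R^{\rm rand}(T,K)$ be the least worst-case expected regret of a randomized learner that makes at most $K$ updates in expectation, on sequences fixed in advance.

### 2.3 Forks, bundles and classes

We collapse every maximal subtree without infosets into a leaf, which changes nothing. An action is *final* if it leads to a leaf.

For the upper bounds we also rebuild each infoset. Its final actions, if any, are gathered under one decision node, a *bundle*. The bundle and the other actions are then joined by a balanced binary tree of decision nodes, called *forks*. A strategy on the new tree induces one on the old tree with the same rewards. A change at one fork or bundle causes at most one update. The width is unchanged, and (1) holds on the new tree.

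A bundle with $f$ actions has *mass* $1+\ln f$. Let $n_v$ be the total mass of the bundles in the subtree of $v$. The root has mass $n\le|\mathcal I|+W\le3W$, and both children of a fork have mass at least $1$.

Let $x^\circ$ and $y^\circ$ choose children in proportion to mass, at forks and at observation nodes respectively. Let $y^\bullet$ choose the children of observation nodes in proportion to width, and put $\bar y=y^\circ+y^\bullet$. At every fork or bundle,
$$x^\circ(v)\,y^\circ(v)=n_v/n,\qquad y^\bullet(v)\ge\lambda_v/\lambda.\tag{2}$$

A fork $v$ has a *light* child $v^-$ and a *heavy* child $v^+$, with $n_{v^-}\le n_{v^+}$. Put $\rho_v=n_{v^-}/n_v$. The *class* of $v$ is $j(v)=\lfloor\log_2n_{v^-}\rfloor$, and $\mathcal F_j$ is the set of forks of class $j$.

Every fork in the subtree of $v^-$ has light mass at most $n_{v^-}/2$, and hence a smaller class than $v$. In particular, a path takes at most one light edge of each class.

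**Lemma 1.** Fix $j$ and numbers $c_v\in[0,1]$ for $v\in\mathcal F_j$. Let $r_v$ be the sum of $c_u$ over the proper ancestors $u\in\mathcal F_j$ of $v$. For all $x$ and $y$:

(a) $\sum_{v\in\mathcal F_j}x(v)y(v)\,c_ve^{-r_v/2}\le3$.

(b) If $x$ takes the light edge at each $v\in\mathcal F_j$ with probability at least $c_v$, then $\sum_{v\in\mathcal F_j}x(v)y(v)\,c_ve^{r_v/2}\le3$.

Both bounds also hold in any subtree, regarded as a tree of its own.

*Proof.* Induct from the leaves. At a node outside $\mathcal F_j$, the sum is an average of the children's sums. At a fork of $\mathcal F_j$ with number $c$, the light subtree contributes nothing. So sum (a) is at most $c+3e^{-c/2}$, and sum (b) is at most $c+3(1-c)e^{c/2}\le c+3e^{-c/2}$. Finally, $e^{-c/2}\le1-c/3$ on $[0,1]$. ∎

## 3 Continuous-time CFR and regret upper bound

Fix $\epsilon>0$ and put $a_k=(k+1)^{-2}$, so that $\sum_{k\ge0}a_k<2$. Round $t$ occupies the time interval $[t-1,t]$. The cumulative reward vector $G(s)$ starts at $0$ and has derivative $g_t$ during round $t$. We define an *ideal* strategy as a function of $G(s)$.

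**Ramps.** At a fork $v$, put
$$b_{v,0}=0,\qquad b_{v,k}=2^{k-1}\rho_v\ \ (k\ge1),\qquad q_{v,k}=b_{v,k+1}-b_{v,k},\qquad\tau_v=\epsilon T\,\bar y(v)\,a_{j(v)}.$$
Thus $q_{v,0}=\rho_v$, and $q_{v,k}=b_{v,k}$ for $k\ge1$. The interval $[b_{v,k},b_{v,k+1}]$ is *layer $k$*.

The *ramp* $F_v:\mathbb R\to[0,1]$ is continuous and vanishes on $(-\infty,0]$. It then rises with slope $q_{v,k}/(\tau_va_k)$ while its value is in layer $k$, and stays at $1$ once it gets there. Crossing layer $k$ takes a distance of at most $\tau_va_k$, so $F_v=1$ on $[2\tau_v,\infty)$.

**The ideal strategy.** Define values $\Lambda_v$ from the bottom up.

- At a leaf, $\Lambda_z=G(z)$.
- At an observation node, $\Lambda_v$ is the sum of the children's values.
- At a bundle $B$ with $f$ leaves, put $\eta_B=n_B/(\epsilon T\bar y(B))$ and $\Lambda_B=\eta_B^{-1}\ln\big(f^{-1}\sum_ze^{\eta_BG(z)}\big)$. Play $z$ with probability proportional to $e^{\eta_BG(z)}$.
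- At a fork, put $\Lambda_v=\Lambda_{v^+}+\int_0^{\Lambda_{v^-}-\Lambda_{v^+}}F_v$. Play the light child with probability $h_v=F_v(\Lambda_{v^-}-\Lambda_{v^+})$.

In Secs. 3 and 4, $\sigma$ and $x$ refer to this strategy. Each $\Lambda_v$ is continuously differentiable in $G$ and vanishes at $G=0$. By the chain rule, $\partial\Lambda_v/\partial G(z)$ is the product of the player's probabilities from $v$ to $z$. So $\Lambda_v$ is the cumulative counterfactual reward of $v$, and $|\dot\Lambda_v|\le y(v)$, where $y$ belongs to the current round.

**Lemma 2.** $\displaystyle\sum_t\int_{t-1}^t\langle x(s),g_t\rangle\,ds\ \ge\ \max_{x'}\langle x',G(T)\rangle-10\epsilon T$.

*Proof.* The left side is the value of the root at time $T$. At a fork, $\Lambda_v\ge\Lambda_{v^+}$ and $\Lambda_v\ge\Lambda_{v^-}-2\tau_v$. At a bundle, $\Lambda_B\ge\max_zG(z)-\epsilon T\bar y(B)$. Hence, for pure $x'$, the root value is at least $\langle x',G\rangle$ minus
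$$\epsilon T\Big(\sum_{\text{forks }v}2a_{j(v)}\,x'(v^-)\bar y(v)+\sum_Bx'(B)\bar y(B)\Big).$$
A path has at most one light edge per class and at most one bundle. So each of $y^\circ$ and $y^\bullet$ contributes at most $5$ to the bracket. ∎

Split $h_v$ into layers:
$$h_v=\sum_kq_{v,k}\theta_{v,k},\qquad\theta_{v,k}=\min\{1,\ (h_v-b_{v,k})_+/q_{v,k}\}.$$
All these quantities are Lipschitz in time. For almost every $s$,
$$|\dot\theta_{v,k}|\le\frac{2y(v)}{\tau_va_k}\,\mathbf 1[0<\theta_{v,k}<1],\qquad\|\dot\sigma(B)\|_1\le\eta_B\,y(B).\tag{3}$$

**Lemma 3.** For almost every $s$, summing over forks and bundles,
$$\sum_vx(v)\lambda_v\|\dot\sigma(v)\|_1=O\Big(\frac{\lambda\ell}{\epsilon T}\Big).$$
On a full tree, moreover, $\sum_vx(v)y(v)\|\dot\sigma(v)\|_1=O\big(\lambda\ln A/(\epsilon T)\big)$.

The proof is in Appendix A. This lemma is not needed for the deterministic bound with $K\le T$.

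## 4 Ramp-CFR

We now keep a lazy copy of each layer. High layers move quickly, so tracking all of them accurately is too expensive. However, if many forks on a path use a high layer, the player rarely reaches the later ones. Those can be tracked coarsely.

For each fork $v$ put
$$c_{v,0}=\rho_v,\qquad c_{v,k}=\min\{h_v,b_{v,k}\}\quad(k\ge1).$$
Let $r_{v,k}$ be the sum of $c_{u,k}$ over the proper ancestors $u$ of $v$ in the same class. Define
$$d_{v,0}=e^{r_{v,0}/2},\qquad d_{v,k}=e^{-r_{v,k}/2}\quad(k\ge1),\qquad w_{v,k}=d_{v,k}\,c_{v,k}/q_{v,k}.$$
The weight $w_{v,k}$ ignores other classes and higher layers. This keeps their faster motion from triggering updates of layer $k$.

For every $j$, $k$ and $y$, Lemma 1 gives
$$\sum_{v\in\mathcal F_j}x(v)y(v)\,\frac{c_{v,k}}{d_{v,k}}\le3,\qquad\qquad\sum_{v\in\mathcal F_j}x^\circ(v)y(v)\,c_{v,k}d_{v,k}\le3.\tag{4}$$
For $k\ge1$, the first inequality is (b), since $c_{v,k}\le h_v$, and the second is (a). For $k=0$, the first is (a), and the second is (b), since $x^\circ$ takes the light edge with probability $\rho_v$. The first inequality will bound the error, and the second the number of updates.

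> **Algorithm 1 (Ramp-CFR).** Keep copies $\hat\theta_{v,k}$ and $\hat\sigma(B)$, initially exact. The lazy strategy $\hat\sigma$ takes the light edge at $v$ with probability $\sum_kq_{v,k}\hat\theta_{v,k}$. For $t=1,\dots,T$:
>
> 1. Play $\hat\sigma$ as it stands at time $t-1$, and observe $g_t$.
> 2. Run the ideal strategy from time $t-1$ to time $t$. During this run:
>    - (i) set $\hat\theta_{v,k}\leftarrow\theta_{v,k}$ whenever $w_{v,k}|\hat\theta_{v,k}-\theta_{v,k}|$ reaches $\epsilon a_{j(v)}a_k$;
>    - (ii) set $\hat\theta_{v,k}\leftarrow0$ whenever $\theta_{v,k}=0\ne\hat\theta_{v,k}$;
>    - (iii) set $\hat\sigma(B)\leftarrow\sigma(B)$ whenever $\|\hat\sigma(B)-\sigma(B)\|_1$ reaches $\epsilon$.

Each $\hat\theta_{v,k}$ is a past value of $\theta_{v,k}$, so it is at most the value taken when $h_v=1$. The lazy probabilities therefore lie in $[0,1]$. We call each assignment in step 2 a *refresh*. The number of updates is at most the number of refreshes.

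**Lemma 4.** At all times and for every admissible $g$, we have $|\langle x-\hat x,g\rangle|\le25\epsilon$.

*Proof.* Suppose $\hat\theta_{v,k}\ne\theta_{v,k}$. By rule (ii), $\theta_{v,k}>0$, so $c_{v,k}=q_{v,k}$ and $w_{v,k}=d_{v,k}$. Rule (i) then gives
$$q_{v,k}|\hat\theta_{v,k}-\theta_{v,k}|\le\epsilon a_{j(v)}a_k\,c_{v,k}/d_{v,k}.$$
By (4), the forks contribute at most $2\sum_{j,k}3\epsilon a_ja_k\le24\epsilon$ to (1). The bundles contribute at most $\epsilon$. ∎

**Lemma 5.** Algorithm 1 makes $O(W/\epsilon^2)$ refreshes.

*Proof.* **Bundles.** By (2) and (3),
$$\sum_B\|\dot\sigma(B)\|_1\le\frac n{\epsilon T}\sum_Bx^\circ(B)y(B)\le\frac n{\epsilon T}.$$
So rule (iii) fires at most $n/\epsilon^2$ times.

**Reduction to motion.** Each $\hat\theta_{v,k}$ starts at $0$, so rule (ii) fires no more often than rule (i). Between refreshes, $w|\hat\theta-\theta|$ starts at $0$ and grows at rate at most $w|\dot\theta|+|\dot w|$. The number of refreshes in class $j$ and layer $k$ is thus at most
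$$\frac2{\epsilon a_ja_k}\int_0^T\sum_{v\in\mathcal F_j}\big(w_{v,k}|\dot\theta_{v,k}|+|\dot w_{v,k}|\big)\,ds.\tag{5}$$
In the rest of the proof, $u$ and $v$ range over $\mathcal F_j$.

**Motion of the layers.** By (2),
$$\frac1{\bar y(v)}\le\frac{n\,x^\circ(v)}{n_v}\le n2^{-j}x^\circ(v)\rho_v.$$
When $\theta_{v,k}>0$, we also have $\rho_v\le2^{1-k}c_{v,k}$. So (3) and (4) give
$$\sum_vd_{v,k}|\dot\theta_{v,k}|\le m_{j,k}:=\frac{12\,n\,2^{-j-k}}{\epsilon Ta_ja_k}.\tag{6}$$
Since $w_{v,k}\le d_{v,k}$, this bounds the first term of the integrand in (5).

**Motion of the weights.** The weight $w_{v,0}$ is constant, so let $k\ge1$. If $v$ lies below $u$, then
$$q_{u,k}/q_{v,k}=\rho_u/\rho_v\le2n_v/n_u,$$
because $u$ and $v$ have the same class. The ratio $n_v/n_u$ is the probability of going from $u$ to $v$ under $(x^\circ,y^\circ)$. Lemma 1(a), applied in the subtree of $u$, therefore gives
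$$\sum_{v\text{ below }u}w_{v,k}\le6\,d_{u,k}/q_{u,k}.$$
Differentiating $w_{v,k}$ and exchanging sums, we get
$$\sum_v|\dot w_{v,k}|\le\sum_u|\dot c_{u,k}|\Big(\frac{d_{u,k}}{q_{u,k}}+\frac12\sum_{v\text{ below }u}w_{v,k}\Big)\le4\sum_u\frac{d_{u,k}|\dot c_{u,k}|}{q_{u,k}}.$$
Now $c_{u,k}=\sum_{i<k}q_{u,i}\theta_{u,i}$. For $i<k$ we have $q_{u,i}/q_{u,k}\le2^{i-k+1}$ and $d_{u,k}\le d_{u,i}$. Hence, by (6),
$$\sum_v|\dot w_{v,k}|\le8\sum_{i<k}2^{i-k}m_{j,i}\le8k\,m_{j,k}.$$

**Total.** Summing (5) over all classes and layers gives at most
$$\frac{24n}{\epsilon^2}\sum_{j,k\ge0}(1+8k)(j+1)^4(k+1)^4\,2^{-j-k}=O(n/\epsilon^2).$$
Since $n\le3W$, the lemma follows. ∎

**Theorem 1.** On every tree,
$$R(T,K)=O\Big(T\sqrt{W/K}+\sqrt{T\min\{W,\lambda\ell\}}\Big).$$
On a full tree, the second term can be replaced by $\sqrt{\xi T\ln A}$.

*Proof.* We show that the regret of Algorithm 1 is at most $35\epsilon T+O(\Xi/\epsilon)$ for $\Xi=W$, for $\Xi=\lambda\ell$, and on full trees for $\Xi=\lambda\ln A$.

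The ideal strategy is continuous in time. So by Lemma 4, $\langle\hat x,g_t\rangle$ jumps by at most $50\epsilon$ at any instant. If round $t$ contains $K_t$ refreshes, then for all $s\in[t-1,t]$,
$$\langle\hat x(t-1),g_t\rangle\ge\langle x(s),g_t\rangle-25\epsilon-50\epsilon K_t.$$
Lemmas 2 and 5 give the claim for $\Xi=W$.

Alternatively, apply Lemma 4 at time $t-1$. By (1),
$$\Big|\frac d{ds}\langle x(s),g_t\rangle\Big|\le\sum_vx(v)y(v)\|\dot\sigma(v)\|_1.$$
Since $y(v)\le1\le\lambda_v$, Lemma 3 bounds this by $O(\Xi/(\epsilon T))$ for the other two values of $\Xi$. Lemma 2 again gives the claim.

Finally, take $\epsilon=\max\{C\sqrt{W/K},\sqrt{\Xi/T}\}$, with $C$ large enough that Lemma 5 allows at most $K$ refreshes. ∎

By the usual averaging argument, self-play therefore finds an $\epsilon$-Nash equilibrium of any two-player zero-sum game with perfect recall after $O((W_1+W_2)/\epsilon^2)$ updates.

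**A randomized variant.** A randomized learner can instead follow one pure strategy drawn from the ideal one. It then maintains only the part of the tree that this strategy reaches.

**Theorem 2.** On every tree, $R^{\rm rand}(T,K)=O\big(\sqrt{\lambda\ell T}+\lambda\ell^2\,T/K\big)$.

The proof is in Appendix B.

## 5 Regret lower bound

We return to the tree before forks and bundles were introduced. Our adversary holds the learner's reward at exactly zero in each of many disjoint gadgets. Moving probability between gadgets then gains nothing, and every gadget needs its own updates. We begin with one gadget.

**Lemma 6.** Let $f\ge2$, $T\ge1$ and $0<\epsilon\le1$. There is an adversary that answers each distribution $p_t$ on $[f]$ with some $u_t\in[-1,1]^f$ satisfying $\langle p_t,u_t\rangle=0$, with the following guarantee. The quantity $\max_a\sum_{t\le T}u_t(a)$ is always nonnegative, and it is at least $\epsilon T/125$ if $p_t$ changes at most $\ln f/\epsilon^2$ times.

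*Proof.* Let $\eta=\min\{1,\ln f/(\epsilon T)\}$, and let $G$ be the sum of the answers so far. Put $\Psi=\eta^{-1}\ln(f^{-1}\sum_ae^{\eta G(a)})$, and let $\mu$ be the distribution proportional to $e^{\eta G}$. Then
$$\max_aG(a)=\Psi+\eta^{-1}\ln\big(f\max_a\mu(a)\big)\ge\Psi.$$

The adversary works in phases. If $\max_a\mu(a)\ge3/4$ at the start of a phase, it stops and answers $0$ from then on.

Otherwise there is a set $S$ with $\mu(S)\in[1/4,3/4]$. Take one action of weight at least $1/4$, or, if there is none, add actions greedily. Replacing $S$ by its complement if necessary, assume $\mu(S)\ge p(S)$ for the current $p$. The adversary answers $\mathbf 1_S-p(S)\mathbf 1$ until $p$ changes or $\lfloor1/\eta\rfloor$ rounds have passed.

A phase of length $b$ raises $\Psi$ by at least
$$\eta^{-1}\ln\mathbb E_\mu\,e^{\eta b(\mathbf 1_S-\mu(S))}\ge\eta b^2/25.$$
Indeed, tilting $\mu$ by $e^{\beta\mathbf 1_S}$ with $0\le\beta\le\eta b\le1$ keeps the weight of $S$ in $[0.25,0.9]$. So the logarithmic moment generating function has second derivative at least $0.09$ on that range. In particular, $\Psi\ge0$ throughout.

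There are three cases.

- If the adversary stops, then $\max_aG(a)\ge\eta^{-1}\ln(3f/4)\ge\ln f/(2\eta)\ge\epsilon T/2$.
- If it never stops and $\eta=1$, then $\Psi\ge T/25$.
- Otherwise, the number of phases is $P\le1+\ln f/\epsilon^2+2\eta T\le5\ln f/\epsilon^2$. By Cauchy–Schwarz, $\Psi\ge\eta T^2/(25P)\ge\epsilon T/125$. ∎

**Theorem 3.** On every tree and for all $T,K\ge1$,
$$R(T,K)\ge\frac T{1000}\min\Big\{1,\sqrt{W/K}\Big\}.$$

*Proof.* **Gadgets.** The *successors* of an infoset are its nearest descendant infosets. Let $f_I$ be the number of final actions at $I$. Each infoset with $f_I\ge2$ forms a gadget, whose leaves are its final actions. Let $s$ be the number of these gadgets. They include all infosets without successors.

Call $I$ a *link* if $f_I\le1$ and $I$ has exactly one successor. A link has one final action and one other action. Every remaining infoset has at least two successors, so there are fewer than $s$ of them. Hence at most $2s$ infosets are not links.

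The links form maximal chains, each followed by a different non-link. Pair up consecutive links in each chain, leaving at most $2s$ unpaired in total. Each of the $s'$ pairs forms a gadget with two leaves, the final actions of its links. Thus $|\mathcal I|\le4s+2s'$.

Give a gadget $\gamma$ with $f_\gamma$ leaves the weight $\ln f_\gamma$, and let $W'$ be the total weight. We have $\ln A_I\le\ln\max\{f_I,1\}+(A_I-f_I)$ and $\sum_I(A_I-f_I)\le|\mathcal I|$. Therefore
$$W\le W'+|\mathcal I|\le(1+4/\ln2)\,W'\le7W'.$$

**The adversary.** Place the weight of each gadget on its deepest infoset. In all rounds, let $y$ choose the children of observation nodes in proportion to the weight in their subtrees. Between two paired links only one child carries weight, so $y$ is constant on the leaves of each gadget.

Let $p_t^\gamma$ be the learner's distribution on the leaves of $\gamma$, conditional on starting at its top infoset and ending at one of those leaves. Take it to be uniform if that event is null. It changes only when an infoset of $\gamma$ is updated.

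Put $\epsilon=\min\{1,\sqrt{W'/(2K)}\}$. Run Lemma 6 against $p_t^\gamma$ in every gadget, and give all other leaves payoff $0$. The learner earns $0$ in every round. Since it is deterministic, the resulting sequence can be fixed in advance.

**The comparator.** Let $z_\gamma$ be the best leaf of $\gamma$ in hindsight, and move the weight of $\gamma$ to $z_\gamma$. This does not change the proportions at any observation node. The strategy $x$ that chooses actions in proportion to the moved weights therefore satisfies
$$x(z_\gamma)\,y(z_\gamma)=\ln f_\gamma/W',$$
and play ends at no other leaf.

The gadgets with more than $\ln f_\gamma/\epsilon^2$ updates have total weight at most $\epsilon^2K\le W'/2$. By Lemma 6, their best leaves have nonnegative total payoff, and the best leaves of the others have at least $\epsilon T/125$. So $x$ earns at least $\epsilon T/250$. The theorem follows because $250\sqrt{14}<1000$. ∎

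Together with the trivial bound $2T$, Theorems 1 and 3 match up to constants whenever $K\le T\max\{1,W/(\lambda\ell)\}$.

**Corollary 1.** On a full tree, for $T\ge\xi$ and every $K\ge1$,
$$R(T,K)=\Theta\Big(\min\Big\{T,\ \sqrt{\xi T\ln A}+T\sqrt{|\mathcal I|\ln A/K}\Big\}\Big).$$

*Proof.* Only the lower bound that does not involve $K$ remains. It is the bound of Zhou et al., and we include a derivation for finite $T$. Take $\lambda$ last-level infosets reached by one pure strategy. Steer play toward each for $T'=\lfloor T/\lambda\rfloor$ rounds, and apply Lemma 6 there with $\epsilon=\min\{1,\sqrt{\ln A/T'}\}$. All other payoffs are $0$. The condition on changes holds automatically, so the regret is at least $\lambda\epsilon T'/125$. ∎

**Theorem 4.** On every tree, $R^{\rm rand}(T,K)=\Omega\big(\min\{T,\ \sqrt{\lambda T}+\lambda T/K\}\big)$.

The proof is in Appendix C. Since $\ln V=\tilde\Theta(\lambda)$, Theorems 2 and 4 give the randomized result of Sec. 1.

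The saving from randomization needs an oblivious adversary. An adversary that sees past strategies can run the construction of Theorem 3 against $\sigma_{t-1}$. A learner that never exceeds $K$ updates then earns a nonzero reward in at most $K$ rounds. Its regret is at least $\frac{T-1}{1000}\min\{1,\sqrt{W/K}\}-K$.

## 6 Related work

The closest work is Zhou et al. (2018), which introduced a separate update schedule for each infoset. For full trees with fixed $A$, its bounds give $O(D^2|\mathcal I|/\epsilon^2)$ updates. Sampling (Lanctot et al., 2009) and pruning (Brown and Sandholm, 2015) also skip infosets. Without a budget, regret $O(\sqrt{T\ln V})$ is achievable (Farina et al., 2022) and nearly optimal (Fan et al., 2024).

The bandit algorithms of Bai et al. (2022) and Fiegel et al. (2023) need about $|\mathcal I|A/\epsilon^2$ plays, up to depth and logarithmic factors. Their lower bounds count samples on specially chosen trees. Ours count updates under full feedback, on every tree. The reference pair $(x^\circ,y^\circ)$ adapts their balanced policies and transitions.

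Budgets on switches of the *whole* decision are well studied. For experts, see Kalai and Vempala (2005), Geulen et al. (2010), and Altschuler and Talwar (2018). For convex sets, Chen et al. (2020) obtain the rate $T/\sqrt K$ against adaptive adversaries, and Sherman and Koren (2021) obtain $T/K$ against oblivious ones. The exponents of $K$ in our results are therefore expected, and our contribution is the dependence on the tree. Lemma 6 adapts the hold-until-switch adversary of Chen et al. Appendices B and C use the standard coupling and batching ideas of this literature. Bai et al. (2019) count local policy switches in stochastic Markov decision processes.

The algorithm borrows four further ideas:

- heavy and light edges (Sleator and Tarjan, 1983);
- recursively smoothed values (Hoda et al., 2010);
- comparison with a continuous-time learner (Kwon and Mertikopoulos, 2017);
- near-zero regret to one default action (Even-Dar et al., 2008; Kapralov and Panigrahy, 2011).

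## 7 Discussion

We have counted updates. Ramp-CFR reads the whole reward vector, and we claim no saving in running time. Theorem 3 does bound the running time of every deterministic regret minimizer that stores its strategy as a table. Logarithmic gaps remain for randomized learners, and on general trees when $K$ exceeds $T\max\{1,W/(\lambda\ell)\}$.

## Appendix A: Proof of Lemma 3

Put $L=2+\log_2n$. Suppose that $h_v$ is moving within layer $k$, and let $j=j(v)$. Then $b_{v,k}<1$ and $\rho_v\ge1/n$, so $k+1\le L$. Also $j+1\le L$ and $q_{v,k}\le h_v+\rho_v$. By (2) and (3),
$$\lambda_v\|\dot\sigma(v)\|_1\le\frac{4\lambda}{\epsilon T}(j+1)^2(k+1)^2(h_v+\rho_v)\,y(v),\qquad\|\dot\sigma(B)\|_1\le\frac{\lambda(1+\ln A)}{\epsilon T}\,y(B).\tag{7}$$

The sum $\sum_vx(v)y(v)h_v$ is the expected number of light edges on a play, so it is at most $L$. Passing a fork $v$ multiplies the mass by at most $1-\rho_v$ and leaves it at least $1$. So the numbers $\rho_v$ sum to at most $\ln n$ along any path. Finally, $\lambda_B=1$ and $\sum_Bx(B)y(B)\le1$. Multiplying (7) by $x$ and summing gives
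$$\sum_vx(v)\lambda_v\|\dot\sigma(v)\|_1\le\frac{\lambda(8L^5+1+\ln A)}{\epsilon T},$$
which is the first claim.

On a full tree, the last infoset of each path is a bundle. Consider an infoset followed by $i\ge1$ further moves of the player. A path crosses $O(\ln A)$ of its forks. Each has $\lambda_v=A^i$ and $j+1=O(i\ln A)$. Each also has $\rho_v\ge1/3$, so $k\le2$. By (7), the sum of $\|\dot\sigma(v)\|_1$ along any path is at most
$$\frac\lambda{\epsilon T}\,O\Big(\ln A+\sum_{i\ge1}\frac{i^2\ln^3A}{A^i}\Big)=O\Big(\frac{\lambda\ln A}{\epsilon T}\Big).$$
Averaging over the path drawn from $(x,y)$ gives the second claim. ∎

## Appendix B: Proof of Theorem 2

The reward sequence is fixed in advance, so the ideal strategy is not random. Divide each round into small steps of equal length. Independently at each fork and bundle $v$, keep a random action with law $\sigma(v)$. Move it from step to step by a maximal coupling, so that it changes with probability $\frac12\|\Delta\sigma(v)\|_1$.

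These actions form a pure strategy. Store its action at every node it reaches. At other nodes store a default, namely the heavy child of a fork or the first action of a bundle. In round $t$, play the table stored at time $t-1$.

By independence, the expected reward in round $t$ is $\langle x(t-1),g_t\rangle$. As in Theorem 1, Lemmas 2 and 3 bound the expected regret by $10\epsilon T+O(\lambda\ell/\epsilon)$.

We now count changes of the table. In the subtree of a reached node $v$, at most $\lambda_v$ bundles are reached. Every chosen light edge at a reached fork leads on to one of them, and a path has at most $L-1$ light edges. So this subtree holds at most $L\lambda_v$ non-default entries.

Suppose an entry changes in some step. On the path to it, take the topmost node whose random action changed. That node is reached both before and after the step. Charging the entry to that node, the expected number of changed entries in the step is at most
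$$\sum_v2L\lambda_v\cdot x(v)\cdot\tfrac12\|\Delta\sigma(v)\|_1.$$

The ideal strategy is Lipschitz in time, uniformly over reward sequences. So for small enough steps, the total over all steps is at most
$$\frac\lambda\epsilon+L\int_0^T\sum_vx(v)\lambda_v\|\dot\sigma(v)\|_1\,ds=O(\lambda\ell^2/\epsilon),$$
by Lemma 3. Take $\epsilon=\max\{\sqrt{\lambda\ell/T},\ C\lambda\ell^2/K\}$ with $C$ large enough. ∎

## Appendix C: Proof of Theorem 4

Take pairwise incomparable infosets $I_1,\dots,I_\lambda$ reached by one pure strategy. Their paths separate only at observation nodes, so the adversary can make $(y(I_i))_i$ any probability vector.

Mark two actions at each $I_i$. A fair coin selects one of them, and all leaves below the selected action pay $1$. Every other leaf pays $0$. In each round the learner earns at most
$$\sum_iy(I_i)\,\sigma_t(I_i)(\text{selected action}).$$
We use the standard fact that, in $m$ fair tosses, the more frequent side appears at least $m/2+\sqrt m/4$ times in expectation.

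First, let $y$ visit the infosets $I_i$ cyclically, with a new coin in every round. The learner earns at most $T/2$ in expectation. So its expected regret is $\Omega(\min\{T,\sqrt{\lambda T}\})$.

Next put $m=\lceil(8K/\lambda)^2\rceil$. If $m>T$, then $\lambda T/K<8\sqrt T$, and the first bound suffices. Otherwise let $y(I_i)=1/\lambda$ for all $i$. Use $m$ epochs of length $b=\lfloor T/m\rfloor$, tossing independent coins at the start of each, and pay nothing afterwards.

The distribution used at $I_i$ in the first round of an epoch is independent of that epoch's coins. Keeping it through the epoch contributes at most $b/(2\lambda)$ in expectation to the bound on the reward. Updating $I_i$ during the epoch adds at most $b/\lambda$. So the learner earns at most $bm/2+bK/\lambda$ in expectation, while the best fixed strategy earns at least $b(m/2+\sqrt m/4)$. The expected regret is therefore at least
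$$\frac{b\sqrt m}8\ge\frac T{16\sqrt m}=\Omega\big(\min\{T,\lambda T/K\}\big).$$
In both constructions, some fixed outcome of the coins attains the expectation. Taking the larger of the two bounds proves the theorem. ∎
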